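# Finite Dimensional Projection for Classification at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification by empirical hinge loss minimization over a sequence of finite dimensional spaces. Zwald and Blanchard proved an oracle inequality for this method with a penalty of order $D\log n/(h_0n)$, where $D$ is the dimension and $h_0$ is a noise margin which must be known. We show that a penalty of order $D/(h_0n)$ suffices, with no assumption on the spaces or on the input distribution. For this, ties are broken by least norm and the penalty is added to the unclipped empirical loss. Without a tie-breaking rule the logarithm is unavoidable.

A second selection rule needs no information on the noise. It satisfies an oracle inequality with leading constant one under every distribution. Under the margin condition, its remainder is minimax optimal up to a universal constant, jointly in the dimension, the sample size, the margin and the approximation error.

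## 1 Introduction.

### 1.1 The setting.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be independent copies of a pair $Z=(X,Y)$ with law $P$ on $\mathcal Z=\mathcal X\times\{-1,1\}$. We write $Q$ for the law of $X$, $\|\cdot\|_1$ for the $L_1(Q)$ norm and $P_n$ for the empirical measure. Put $\eta(x)=\mathbb P[Y=1\mid X=x]$, and let $f^*=2\mathbf 1_{\{\eta>1/2\}}-1$ be the Bayes classifier. The hinge loss and the excess hinge risk of a real function $f$ are
$$\gamma(f)(x,y)=(1-yf(x))_+,\qquad L(f)=P\gamma(f)-P\gamma(f^*).$$
The excess classification error of $\operatorname{sign}(f)$ is at most $L(f)$, so all our upper bounds apply to it. The truncation $\operatorname{clip}(f)=\max(-1,\min(f,1))$ preserves the sign and never increases the loss.

### 1.2 Regularization by the dimension.

Let $(S_D)_{D\ge1}$ be linear spaces of measurable functions, not necessarily nested, with $\dim S_D\le D$. Their approximation errors are
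$$a_D=\inf_{f\in S_D}L(f)\le L(0)\le1 .$$
Zwald and Blanchard [1] minimize the empirical hinge loss on each $S_D$, clip the minimizers, and select one by penalizing its clipped empirical loss. They assume the margin condition
$$|\eta(x)-1/2|\ge h_0>0\quad\text{for all }x. \tag{1}$$
Their main theorem states that, if $K>1$ and $\operatorname{pen}_n(D)\ge CKD\log n/(h_0n)$, the expected excess risk is at most
$$\frac K{K-1}\inf_{D\ge1}\big(a_D+2\mathbb E[\operatorname{pen}_n(D)]\big)+\frac{CK}{h_0n}. \tag{2}$$

This leaves open whether the logarithm is needed, what the best remainder is when the leading constant is one, and whether that remainder can be reached without knowing $h_0$.

The logarithm is the main difficulty. It enters (2) through a Vapnik–Chervonenkis (VC) bound, and for VC classes such as half-spaces it appears in the minimax lower bound under (1) [2]. To remove it we use the convexity of the problem and the optimality conditions of its solution.

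Section 2 describes the estimators and states the results. Section 3 compares them with lower bounds, and Section 4 with earlier work. Proofs are in the appendix. The letters $c,C,C',C_i$ denote positive universal constants, and $C$ may change from line to line.

## 2 Finite dimensional projection without the logarithm.

### 2.1 The estimators.

For each $D$, fix a family $\Psi=(\Psi_1,\dots,\Psi_D)$ spanning $S_D$ and write $f_\theta=\langle\theta,\Psi\rangle$. Minimizing $P_n\gamma(f_\theta)$ is a linear program, whose solutions form a nonempty closed convex set. Let $\widehat\theta$ be the solution of **least Euclidean norm**, and put
$$\widehat f_D=f_{\widehat\theta},\qquad \widetilde f_D=\operatorname{clip}(\widehat f_D). \tag{3}$$
We consider two ways to choose the dimension.

*Penalization.* Given a possibly data-dependent penalty, take
$$\widehat D\in\arg\min_{D\ge1}\big(P_n\gamma(\widehat f_D)+\operatorname{pen}_n(D)\big). \tag{4}$$

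*Successive tests.* Set aside $m=\lfloor n/2\rfloor$ observations, with empirical measure $P'$. Let $g_1,\dots,g_n$ be the clipped estimators (3) for $D=1,\dots,n$, computed from the other observations. Start from $j_1=1$. For $D=2,\dots,n$, write $j=j_{D-1}$ and set $j_D=D$ if
$$P'\big(\gamma(g_j)-\gamma(g_D)\big)>2\sqrt{\frac{D\,P'|g_j-g_D|}{m}}+\frac{6D}{m}, \tag{5}$$
and $j_D=j$ otherwise. The output is $\widehat g=g_{j_n}$. This rule has no tuning parameter. It requires one linear program and one convex quadratic program per dimension.

### 2.2 Main result.

For $0<h\le1/2$, let $q(h)=Q(|\eta-1/2|<h)$.

**Theorem 1.** *There are universal constants $C_1,C_2$ with the following properties.*

*(i) Assume (1) and let $K>1$. If $\operatorname{pen}_n(D)\ge C_1KD/(h_0n)$ for all $D$, then*
$$\mathbb E[L(\widetilde f_{\widehat D})]\le\frac K{K-1}\inf_{D\ge1}\big(a_D+2\mathbb E[\operatorname{pen}_n(D)]\big). \tag{6}$$

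*(ii) For every distribution $P$,*
$$\mathbb E[L(\widehat g)]\le\inf_{D\ge1}\ \inf_{0<h\le1/2}\left(a_D+C_2\sqrt{\Big(\frac{a_D}h+q(h)\Big)\frac Dn}+C_2\frac D{hn}\right). \tag{7}$$

Several consequences follow.

- Under (1) we have $q(h_0)=0$. Hence, without knowledge of $h_0$,
$$\mathbb E[L(\widehat g)]\le\inf_{D\ge1}\left(a_D+C_2\sqrt{\frac{a_DD}{h_0n}}+C_2\frac D{h_0n}\right). \tag{8}$$
Even with the best $K$, which depends on $P$, inequality (2) gives this only with $D\log n$ in place of $D$.

- Taking $h=1/2$ gives $a_D+C\sqrt{D/n}$ for $D\le n$, with no noise assumption. Under Tsybakov's condition $q(h)\le Bh^\nu$ [3], taking $h=\frac12(D/n)^{1/(2+\nu)}$ gives a bound of order $a_D+(D/n)^{(1+\nu)/(2+\nu)}$.

- If $a_D=\mathcal O(D^{-s})$, then (8) gives the rate $(h_0n)^{-s/(s+1)}$. With $s=\alpha-1/2$, this is the rate $n^{-(2\alpha-1)/(2\alpha+1)}$ obtained in [1, Section 3] up to a logarithm.

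- By conditioning, the theorem applies to spaces built from an independent unlabeled sample, for instance by kernel principal component analysis.

Both parts rest on the following deviation inequality, which is the main new ingredient.

**Theorem 2.** *Fix $D\ge1$, a function $g:\mathcal X\to[-1,1]$, $\lambda\in(0,1]$ and $\xi>0$. For every $P$ and every $n\ge1$, with probability at least $1-e^{-\xi}$,*
$$\big|(P-P_n)(\gamma(\widetilde f_D)-\gamma(g))\big|\le\lambda\Big(\|\widetilde f_D-g\|_1+P_n\big(\gamma(\widehat f_D)-\gamma(\widetilde f_D)\big)\Big)+C_3\frac{D+\xi}{\lambda n}.$$

## 3 Comparison with lower bounds.

### 3.1 The minimax remainder.

**Theorem 3.** *Let $2\le D\le n$. There is a space $S_D$ of dimension $D$ on a countable set such that, for all $h_0\in(0,1/2]$, all $a\in[0,1]$ and every real-valued estimator $\check g$,*
$$\sup_P\big(\mathbb E[L(\check g)]-a_D\big)\ge c\min\left(\sqrt{\frac Dn},\ \sqrt{\frac{aD}{h_0n}}+\frac D{h_0n}\right).$$
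*The supremum is over the distributions satisfying (1) and $a_D\le a$.*

Inequality (7), used with $h=h_0$ and with $h=1/2$, matches this bound. The single estimator $\widehat g$ is therefore optimal for all values of $(D,a,h_0)$ at once, in the worst case over spaces.

### 3.2 The need for a tie-breaking rule.

**Proposition 4.** *Let $X$ be uniform on the circle, $Y=1$ and $S_3=\operatorname{span}\{1,\cos,\sin\}$, so that $h_0=1/2$ and $a_3=0$. There is a choice of empirical hinge loss minimizer $\check f\in S_3$ with $\mathbb E[L(\operatorname{clip}\check f)]\ge(\log n)/n$.*

Consequently, no argument valid for all minimizers, such as the one in [1], can yield Theorem 1.

## 4 Conclusion and discussion.

### 4.1 What has been shown.

Under the margin condition, the statistical price of a $D$-dimensional model for the hinge loss is $D/(h_0n)$. Ordinary empirical minimization attains it. No boundedness, moment or small-ball condition on the features is needed.

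### 4.2 Relation to earlier work.

*Hinge loss and adaptation.* Steinwart, Hush and Scovel [4] proved general oracle inequalities for clipped approximate minimizers of regularized risks. Tarigan and van de Geer [5] obtained margin adaptation for an $\ell_1$ penalty, with logarithmic factors and conditions on the features.

For a finite dictionary of $M$ bounded functions, Lecué [6] proved upper and lower bounds of the shape (8), with $\log M$ in place of $D$ and constants depending on the margin. Our results give this shape for entire linear spaces, with the exact dependence on $h_0$.

That validation adapts to the margin is known [4, 7, 8], and pairwise tests such as (5) are in the spirit of Lepski [9]. The selection step is thus a variant of standard arguments, arranged to lose no logarithm. Theorem 3 uses Assouad's method.

*VC classes.* Suppose one only assumes that $f^*$ is a half-space and that (1) holds, with $h_0$ bounded away from $1/2$. Then every estimator pays a factor $\log(nh_0^2/D)$; see Massart and Nédélec [2] and Zhivotovskiy and Hanneke [10]. This does not conflict with (8), since $f^*$ can be the sign of an element of $S_D$ while $a_D$ is large.

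Two recent papers remove logarithms for VC classes in other regimes. Mathiasen, Qian and Zhivotovskiy [11] attain the remainder $\sqrt{R^*D/n}+D/n$, where $R^*$ is the smallest classification error in the class. Since $R^*$ includes the Bayes error, this is of order $\sqrt{D/n}$ under constant label noise. Hanneke, Wang and Xu [12] attain the optimal rate under Tsybakov's condition with finite exponent, when the class contains $f^*$; the limiting case (1) is excluded. Both papers use specially built learners and a 0-1 benchmark. Their results neither imply nor follow from ours.

*Logarithm-free bounds for convex programs.* The closest analogue of our result is due to Mourtada, Vaškevičius and Zhivotovskiy [13], who removed the logarithm for truncated least-norm least squares by a leave-one-out calculation. For separable data, Bousquet, Hanneke, Moran and Zhivotovskiy [14] obtained the rate $D/n$ for the hard margin support vector machine through stable sample compression; see also Hanneke and Kontorovich [15]. With label noise, the number of support vectors is typically proportional to $n$, so compression alone gives no rate. Proposition 6(c) below rests on a weighted form of their argument.

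*Other borrowed ideas.* Localized Gibbs measures were used to avoid logarithms by Catoni [16] and by Audibert and Catoni [17]. Chaining with probability measures in place of nets appears in Audibert and Bousquet [18]. Contracting a measure towards an optimum is a device used by Blum and Kalai [19].

### 4.3 Remaining questions.

Criterion (4) uses the unclipped empirical loss, whereas [1] uses the clipped one. We do not know whether (6) holds for the clipped criterion. We also do not know whether (7) can be reached by a penalty without splitting the sample. Finally, the constants in our bounds are large and have not been optimized.

# Appendix

## A Upper bounds.

### A.1 One model: proof of Theorem 2.

We fix $D$ and drop it from the notation. Put $[n]=\{1,\dots,n\}$, $c_\theta=\operatorname{clip}(f_\theta)$ and $\chi(x,y)=\mathbf 1_{\{y\widehat f(x)<1\}}$. For $T\subset[n]$, let $\widehat\theta_T$ be the least-norm minimizer computed from $(Z_i)_{i\in T}$.

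Call $\Sigma\subset[n]$ a *core* if $\widehat\theta_T=\widehat\theta$ for all $T\supset\Sigma$ and $\chi(Z_i)=0$ for all $i\notin\Sigma$. The set $[n]$ is a core. For $\sigma:\mathcal Z\to[0,1]$, define
$$N(\sigma)=\min_{\Sigma\text{ core}}\ \sum_{i\in\Sigma}\sigma(Z_i).$$
Note that $nP_n(\chi\sigma)\le N(\sigma)$.

**Lemma 5.** *There are a core $\Sigma$ and weights $\alpha_i\in[0,1]$, $i\in\Sigma$, all but at most $D$ of them equal to $1$, such that $\sum_{i\in\Sigma}\alpha_iY_i\Psi(X_i)=0$ and $Y_i\widehat f(X_i)\le1$ for $i\in\Sigma$.*

*Proof.* Put $v_i=Y_i\Psi(X_i)$, and let $\theta_T^\epsilon$ minimize $\sum_{i\in T}(1-\langle v_i,\theta\rangle)_++\epsilon|\theta|^2/2$. Comparison with $\widehat\theta_T$ shows that $|\theta^\epsilon_T|\le|\widehat\theta_T|$, and that every limit point as $\epsilon\to0$ minimizes the unpenalized sum. Hence $\theta_T^\epsilon\to\widehat\theta_T$.

The optimality condition for $\theta^\epsilon=\theta^\epsilon_{[n]}$ is $\epsilon\theta^\epsilon=\sum_i\alpha_iv_i$. Here $\alpha_i=1$ if $\langle v_i,\theta^\epsilon\rangle<1$, $\alpha_i=0$ if $\langle v_i,\theta^\epsilon\rangle>1$, and $\alpha_i\in[0,1]$ otherwise. Choose a vertex of the polytope of such $\alpha$. The vectors $v_i$ with $0<\alpha_i<1$ are then linearly independent, so there are at most $D$ of them. The same optimality condition shows that $\theta_T^\epsilon=\theta^\epsilon$ whenever $T\supset\Sigma:=\{i:\alpha_i>0\}$.

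Let $\epsilon\to0$ along a sequence on which $\Sigma$ and $\{i:\alpha_i=1\}$ are constant and $\alpha$ converges. All the assertions follow in the limit. □

We now introduce Gibbs measures, which serve only in the proof. Fix deterministic $\beta\in(0,1]$ and $\varepsilon_0>0$, and set
$$A_\theta(x,y)=\big(y(g(x)-f_\theta(x))\big)_+,\qquad V_T(\theta)=\varepsilon_0|\theta|^2+\beta\sum_{i\in T}A_\theta(Z_i),$$
$$W_T=\int_{\mathbb R^D}e^{-V_T(\theta)}d\theta,\qquad\pi_T(d\theta)=W_T^{-1}e^{-V_T(\theta)}d\theta .$$
The functions $V_T$ are convex and nonnegative. We omit the index when $T=[n]$, and $\pi(\cdot)$ denotes integration in $\theta$. Put
$$M=nP_n|\gamma(\widehat f)-\gamma(g)|,\qquad \kappa=D+\beta M+\varepsilon_0|\widehat\theta|^2 .$$
Separating the cases $y\widehat f(x)\ge-1$ and $y\widehat f(x)<-1$ gives
$$A_{\widehat\theta}\le|\gamma(\widehat f)-\gamma(g)|=|\widetilde f-g|+\gamma(\widehat f)-\gamma(\widetilde f). \tag{9}$$
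In particular, $V_T(\widehat\theta)\le\kappa-D$ for every $T$.

The next result says that $\pi$ can be treated as if it were independent of the sample, at a cost of order $\kappa$. It is proved in Section A.4.

**Proposition 6.** *There is a universal constant $C_0$ such that the following hold.*

*(a) For every $T$, $\pi_T(V_T)\le\kappa$.*

*(b) For every deterministic measurable family $\psi_\omega:\mathcal Z\to[-2,2]$, $\omega\in\mathbb R^D\times\mathbb R^D$, and every $|s|\le1/16$,*
$$\mathbb E\Big[e^{-C_0\kappa}\,\pi^{\otimes2}\Big(\exp\big(sn(P-P_n)\psi_\omega-16s^2n(P+P_n)|\psi_\omega|\big)\Big)\Big]\le1 .$$

*(c) For every deterministic measurable family $\sigma_\theta:\mathcal Z\to[0,1]$,*
$$\mathbb E\Big[e^{-C_0\kappa}\,\pi\Big(\exp\big(\tfrac n{10}P(\chi\sigma_\theta)-N(\sigma_\theta)\big)\Big)\Big]\le2 .$$

We use (b) and (c) through the inequalities of Markov and Jensen. If $\mathbb E[e^{-C_0\kappa}\pi^{\otimes2}(e^G)]\le k$, then with probability at least $1-ke^{-\xi}$, simultaneously for all $b\ge0$ and all probability measures $\nu\le e^b\pi^{\otimes2}$,
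$$\nu(G)\le C_0\kappa+b+\xi. \tag{10}$$

*Proof of Theorem 2.* Take $\beta=4^{-J}$, where the deterministic integer $J$ is chosen in Step 4. Take $\varepsilon_0$ so small that $\mathbb P[\varepsilon_0|\widehat\theta|^2>1]\le e^{-\xi}$.

**Step 1: the spread of $\pi$.** Define
$$\sigma_\theta=\min(1,\beta|f_\theta-g|),\qquad R_\theta=\min(1,\beta A_\theta)+\chi\sigma_\theta .$$
We have $|f_\theta-g|=2A_\theta+y(f_\theta-g)$. With the weights of Lemma 5, the sum $\sum_\Sigma\alpha_iY_if_\theta(X_i)$ does not depend on $\theta$. Therefore
$$\sum_{i\in\Sigma}\alpha_i|f_\theta-g|(X_i)=2\sum_{i\in\Sigma}\alpha_iA_\theta(Z_i)+\sum_{i\in\Sigma}\alpha_iY_i(\widehat f-g)(X_i)\le2nP_nA_\theta+M .$$
The last step uses $y(\widehat f-g)=\gamma(g)-\gamma(\widehat f)$ when $y\widehat f\le1$. It follows that
$$N(\sigma_\theta)\le D+2V(\theta)+\beta M\le\kappa+2V(\theta).$$
By Proposition 6(a),
$$\pi\big(nP_n\min(1,\beta A_\theta)\big)\le\kappa,\qquad \pi\big(nP_n(\chi\sigma_\theta)\big)\le\pi\big(N(\sigma_\theta)\big)\le3\kappa .$$
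Apply part (b) to $\psi=\min(1,\beta A_\theta)$ with $s=1/32$, for which the exponent is $n(P\psi-3P_n\psi)/64$. Apply part (c) to $\sigma_\theta$. By (10), with probability at least $1-3e^{-\xi}$,
$$\pi\big(n(P+P_n)R_\theta\big)\le C(\kappa+\xi). \tag{11}$$

**Step 2: contraction towards $\widehat\theta$.** For $t\in[\beta,1]$, let $\pi^{(t)}$ be the image of $\pi$ under $\theta\mapsto\theta_t=(1-t)\widehat\theta+t\theta$. Its density at $\theta_t$ is $t^{-D}e^{-V(\theta)}/W$. Convexity and nonnegativity give $V(\theta_t)\le\kappa+V(\theta)$. Hence
$$\pi^{(t)}\le t^{-D}e^{\kappa}\,\pi. \tag{12}$$

We claim that, at every point $(x,y)$,
$$|c_{\theta_t}-\widetilde f|\le t|\widetilde f-g|+\min(2,tA_\theta)+\chi\min(2,t|f_\theta-g|). \tag{13}$$
If $\chi=0$, then $\widetilde f=y$ and the left side equals $\min(2,(1-yf_{\theta_t})_+)$. Moreover,
$$1-yf_{\theta_t}\le t(1-yf_\theta)\le t|\widetilde f-g|+tA_\theta ,$$
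which gives (13). If $\chi=1$, put $k=(1-t)\widehat f+tg$. The value $\operatorname{clip}(k)$ lies between $\widetilde f$ and $(1-t)\widetilde f+tg$, so $|\operatorname{clip}(k)-\widetilde f|\le t|\widetilde f-g|$. Since $f_{\theta_t}-k=t(f_\theta-g)$ and clipping is 1-Lipschitz, (13) follows again.

As $t\ge\beta$, the last two terms of (13) add up to at most $2(t/\beta)R_\theta$. On the event (11) we thus have, for all $t\in[\beta,1]$,
$$\pi^{(t)}\big(n(P+P_n)|c_\theta-\widetilde f|\big)\le tB,\qquad B=n(P+P_n)|\widetilde f-g|+\frac{C(\kappa+\xi)}\beta. \tag{14}$$

**Step 3: chaining.** Let $\ell_\theta$ be either of the two families $\gamma(c_\theta)-\gamma(g)$ and $|c_\theta-g|$. In both cases, $|\ell_\theta|\le|c_\theta-g|$ and $|\ell_\theta-\ell_{\theta'}|\le|c_\theta-c_{\theta'}|$. Put $\nu_0=\pi^{\otimes2}$ and $\psi^0_{\theta,\theta'}=\ell_\theta$. For $1\le j\le J$, put
$$\nu_j=\pi^{(4^{-j})}\otimes\pi^{(4^{1-j})},\qquad\psi^j_{\theta,\theta'}=\ell_\theta-\ell_{\theta'} .$$
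These families are deterministic, and as functions on $\mathcal Z$,
$$\ell_{\widehat\theta}=\sum_{j=0}^J\nu_j(\psi^j)+\pi^{(\beta)}(\ell_{\widehat\theta}-\ell_\theta). \tag{15}$$
By (12), (14) and $D\le\kappa$,
$$\nu_j\le e^{3(j+1)\kappa}\pi^{\otimes2},\qquad\nu_j\big(n(P+P_n)|\psi^j|\big)\le5\cdot4^{-j}B .$$
Use Proposition 6(b) and (10) with $s=\pm2^j\sqrt\beta/16$ and with $\xi+j$ in place of $\xi$. Outside a further event of probability $2e^{-\xi-j}$,
$$\big|n(P-P_n)\nu_j(\psi^j)\big|\le2^{-j}\Big(5\sqrt\beta B+C(j+1)\frac{\kappa+\xi}{\sqrt\beta}\Big).$$
By (14), the last term of (15) contributes at most $\beta B$. The bounds are summable in $j$, so, with a constant independent of $J$,
$$|(P-P_n)\ell_{\widehat\theta}|\le C\Big(\sqrt\beta\,(P+P_n)|\widetilde f-g|+\frac{\kappa+\xi}{\sqrt\beta\,n}\Big). \tag{16}$$

**Step 4: conclusion.** With probability at least $1-11e^{-\xi}$, inequality (16) holds for both families and $\kappa\le2D+\beta M$. Let $\Gamma$ be the larger of the two left sides of (16), and put
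$$E=\|\widetilde f-g\|_1+P_n(\gamma(\widehat f)-\gamma(\widetilde f)).$$
By (9), $P_n|\widetilde f-g|\le M/n\le E+\Gamma$. So, for a universal $C'\ge1$,
$$\Gamma\le C'\sqrt\beta\,(E+\Gamma)+C'\frac{D+\xi}{\sqrt\beta\,n}.$$
Let $J$ be the least integer with $C'2^{-J}\le\lambda/2$. Then $\Gamma\le\lambda E+8C'^2(D+\xi)/(\lambda n)$. Replacing $\xi$ by $\xi+\log11$ completes the proof. □

### A.2 Selection by penalization: proof of Theorem 1(i).

If $g$ takes values in $[-1,1]$, then $L(g)=\int|2\eta-1|\,|g-f^*|\,dQ$. Consequently,
$$2h\|g-f^*\|_1\le L(g)+4hq(h). \tag{17}$$
Apply Theorem 2 with $g=f^*$. Since $\lambda\le1$ and $\gamma(\widehat f_D)\ge\gamma(\widetilde f_D)$, with probability at least $1-e^{-\xi}$,
$$L(\widetilde f_D)\le P_n\big(\gamma(\widehat f_D)-\gamma(f^*)\big)+\lambda\|\widetilde f_D-f^*\|_1+C_3\frac{D+\xi}{\lambda n}. \tag{18}$$

Take $\lambda=2h_0/K$ and $C_1=C_3$, replace $\xi$ by $\xi+D$, and use (17) with $h=h_0$. Since $\sum_De^{-D}<1$, with probability at least $1-e^{-\xi}$ we have, for all $D$,
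$$\Big(1-\frac1K\Big)L(\widetilde f_D)\le P_n\big(\gamma(\widehat f_D)-\gamma(f^*)\big)+\operatorname{pen}_n(D)+\frac{C_1K\xi}{2h_0n}.$$
Now fix $D$ and $f\in S_D$ with $L(f)<\infty$. By (4), on the same event,
$$\Big(1-\frac1K\Big)L(\widetilde f_{\widehat D})-P_n\big(\gamma(f)-\gamma(f^*)\big)-\operatorname{pen}_n(D)\le\frac{C_1K\xi}{2h_0n}.$$
The left side does not depend on $\xi$. Its expectation is therefore at most $C_1K/(2h_0n)\le\mathbb E[\operatorname{pen}_n(D)]$. Taking the infimum over $f$ and $D$ gives (6). □

### A.3 Selection by tests: proof of Theorem 1(ii).

Since $L(\widehat g)\le2$, it suffices to consider $D\le n$. Fix such a $D$ and $h,\epsilon\in(0,1/2]$. Put $\lambda=2h\epsilon$ and $\bar L=L+4hq(h)$. Integrating (18) as above, for the training part of the sample, and using (17), we get
$$(1-\epsilon)\,\mathbb E[\bar L(g_D)]\le a_D+4hq(h)+\frac{CD}{h\epsilon n}. \tag{19}$$

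Condition on the training part. For a pair of indices $i,j\le n$, write
$$U=\gamma(g_i)-\gamma(g_j),\qquad v=P|U|=\|g_i-g_j\|_1,\qquad\widehat v=P'|U| .$$
Bernstein's inequality [20, Theorem 2.10] states that, for $|F|\le2$, we have $|(P'-P)F|\le\sqrt{2rPF^2}+2r/3$ with probability at least $1-2e^{-mr}$. Since $PU^2\le2v$, with probability at least $1-4e^{-mr}$,
$$\max\big(|(P'-P)U|,\ |\widehat v-v|\big)\le2\sqrt{vr}+r. \tag{20}$$
Solving the quadratic inequality gives $\sqrt v\le\sqrt{\widehat v}+(1+\sqrt2)\sqrt r$. Thus (20) implies
$$\sqrt{\widehat v}\le\sqrt v+\sqrt r,\qquad|(P'-P)U|\le2\sqrt{\widehat vr}+6r. \tag{21}$$
Let $k^*$ be the least integer $k\ge1$ such that (20) holds for every pair with $r=\max(i,j,k)/m$. Then $\mathbb P[k^*>k]\le4\sum_{j\ge1}je^{-\max(j,k)}$, so $\mathbb E[k^*]\le C$.

Put $D'=\min(n,\max(D,k^*))$ and $r=\max(D,k^*)/m$. By (5) and (21), every replacement made after step $D'$ decreases the true risk. Hence $L(\widehat g)\le L(g_{j_{D'}})$.

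Both pairs $(i,j)=(j_D,D)$ and $(i,j)=(j_{D'},j_D)$ satisfy (20) with this $r$. They also satisfy $P'U\le2\sqrt{\widehat vr}+6r$. For the first pair this follows from (5). For the second it holds because every replacement decreases the validation loss. For both pairs, therefore,
$$L(g_i)-L(g_j)\le4\sqrt{vr}+9r\le\lambda v+\frac{13r}\lambda .$$
By (17), $\lambda v\le\epsilon(\bar L(g_i)+\bar L(g_j))$, and so
$$\bar L(g_i)\le\frac{1+\epsilon}{1-\epsilon}\,\bar L(g_j)+\frac{13r}{h\epsilon}.$$
Combine these two inequalities with (19) and $\mathbb E[r]\le CD/n$, and subtract $4hq(h)$. This gives
$$\mathbb E[L(\widehat g)]\le a_D+C\epsilon\big(a_D+hq(h)\big)+\frac{CD}{h\epsilon n}.$$
The estimator depends on none of $D$, $h$, $\epsilon$. Minimizing over $\epsilon\in(0,1/2]$ proves (7). □

### A.4 Proof of Proposition 6.

The plan is to bound the effect on $W_T$ of deleting one observation, and then to compare $\pi$ with the measures $\pi_I$ built on a random half of the sample. We start in dimension one.

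**Lemma 7.** *Let $\rho$ be a real random variable with density $u$, and assume that $\varphi(s)=e^{s_+}u(s)$ is positive and log-concave on $\mathbb R$. Put $p=\mathbb P[\rho>0]$, $\mu=\mathbb E|\rho|$ and $\delta=\mathbb E\rho_++p\mu$. Then*
$$\min(1,\mathbb Ee^{\rho_+}-1)\le4000\,\delta .$$

*Proof.* We may assume $\delta\le1/4000$. Put $\tau=\min(50\mu,1)$ and $p_\tau=\mathbb P[\rho>\tau]$. Then
$$p_\tau\,\frac{4\mu+\tau}\tau\le0.022. \tag{22}$$
Indeed, if $\tau=50\mu$ this follows from $p_\tau\le1/50$. If $\tau=1$, the left side is at most $4p\mu+\mathbb E\rho_+\le4\delta$.

By (22) and Markov's inequality, the interval $[-4\mu,\tau]$ has probability at least $1/2$. It therefore contains a point $s_0$ with $\varphi(s_0)\ge u(s_0)\ge1/(2(4\mu+\tau))$. Similarly, $[\tau,2\tau]$ contains a point $s_1$ with $u(s_1)\le p_\tau/\tau$, so that $\varphi(s_1)\le e^2p_\tau/\tau$.

By (22), $\varphi(s_1)\le\varphi(s_0)/e$. Also $0<s_1-s_0\le\Delta:=104\mu$. Log-concavity now gives $\varphi(s)\le\varphi(s_1)e^{-(s-s_1)/\Delta}$ for $s\ge s_1$. Splitting the integral at $s_1$, we obtain
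$$\mathbb Ee^{\rho_+}-1\le\int_0^\infty\min(1,s)\varphi(s)\,ds\le e^2\,\mathbb E\rho_++\varphi(s_1)\,\Delta\min(1,s_1+\Delta).$$
Since $\min(1,s_1+\Delta)\le\min(1,204\mu)\le5\tau$, the last term is at most $520e^2p\mu\le4000p\mu$. □

**Deleting one observation.** Integration by parts gives, for every $\theta_0\in\mathbb R^D$,
$$\pi_T\big(\langle\nabla V_T(\theta),\theta-\theta_0\rangle\big)=D. \tag{23}$$
This is legitimate because $e^{-V_T}$ is locally Lipschitz and, like its gradient, has Gaussian decay. With $\theta_0=\widehat\theta$, convexity yields $\pi_T(V_T)\le V_T(\widehat\theta)+D\le\kappa$. This proves (a).

Next let $\theta_0$ be the mean of $\pi_T$. Put $\rho_i(\theta)=\beta Y_i(g-f_\theta)(X_i)$, an affine function of $\theta$, and $p_i=\pi_T(\rho_i>0)$. The quadratic part of $V_T$ makes a nonnegative contribution to (23). The term $(\rho_i)_+$ contributes
$$\pi_T\big(\mathbf 1_{\{\rho_i>0\}}(\rho_i-\pi_T(\rho_i))\big)=(1-p_i)\,\pi_T((\rho_i)_+)+p_i\,\pi_T((\rho_i)_-).$$
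Hence $\sum_{i\in T}p_i\pi_T((\rho_i)_-)\le D$. Together with (a), this gives
$$\sum_{i\in T}\delta_i\le3\kappa,\qquad\text{where }\delta_i=\pi_T((\rho_i)_+)+p_i\pi_T(|\rho_i|).$$

For $i\in T$ we have $W_{T\setminus i}/W_T=\pi_T(e^{(\rho_i)_+})$. Suppose that $\rho_i$ is not constant. Its density under $\pi_T$, multiplied by $e^{s_+}$, is proportional to its density under $\pi_{T\setminus i}$. The latter is positive, and it is log-concave because marginals of log-concave densities are log-concave (Prékopa [21]). Lemma 7 and the inequality $1-1/b\le\min(1,b-1)$ for $b\ge1$ give
$$1-W_T/W_{T\setminus i}\le4000\,\delta_i .$$
If $\rho_i$ is constant, the same bound follows from $1-e^{-s}\le s$. With $C_0=24000$, we conclude that for every $T$,
$$\sum_{i\in T}\Big(1-\frac{W_T}{W_{T\setminus i}}\Big)\le\frac{C_0\kappa}2. \tag{24}$$

**Deleting half of the sample.** Fix the sample. Let $I\subset[n]$ contain each index independently with probability $t$, and let $\Phi(t)=\mathbb E_I[1/W_I]$. Differentiating this polynomial (the Margulis–Russo formula) and using (24), we find
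$$t\Phi'(t)=\mathbb E_I\sum_{i\in I}\Big(\frac1{W_I}-\frac1{W_{I\setminus i}}\Big)\le\frac{C_0\kappa}2\,\Phi(t).$$
Thus $\Phi(1)\le2^{C_0\kappa/2}\Phi(1/2)$. From now on $t=1/2$. Put $w_I=W/W_I$. The last bound and the inequality $V\ge V_I$ give
$$(\mathbb E_Iw_I)^2\ge e^{-C_0\kappa},\qquad w_I\pi\le\pi_I. \tag{25}$$

Let $H_I(\omega)$ be positive random variables satisfying $\mathbb E[H_I(\omega)\mid(Z_i)_{i\in I}]\le k$ for every fixed $I$ and $\omega$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_Iw_I)^2\le\mathbb E_I[w_I^2H_I]\;\mathbb E_I[1/H_I].$$
Since $\pi_I$ depends only on $(Z_i)_{i\in I}$, it follows from (25) that
$$\mathbb E\Big[e^{-C_0\kappa}\,\pi^{\otimes2}\Big(\frac1{\mathbb E_I[1/H_I]}\Big)\Big]\le\mathbb E_I\,\mathbb E\big[\pi_I^{\otimes2}(H_I)\big]\le k. \tag{26}$$

**Proof of (b).** Put $\zeta_i=s(P\psi_\omega-\psi_\omega(Z_i))\in[-1/4,1/4]$ and $H_I=\prod_{i\notin I}(1+2\zeta_i)$. Then (26) applies with $k=1$. Since $u-u^2\le\log(1+u)\le u$ for $u\ge-1/2$,
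$$\frac1{\mathbb E_I[1/H_I]}=\prod_{i=1}^n\frac{1+2\zeta_i}{1+\zeta_i}\ge\exp\Big(\sum_{i=1}^n(\zeta_i-4\zeta_i^2)\Big).$$
Finally, $\zeta_i^2\le4s^2(P|\psi_\omega|+|\psi_\omega(Z_i)|)$. This proves (b).

**Proof of (c).** Fix $\theta$ and write $\sigma=\sigma_\theta$. Define
$$U(\vartheta)=P\big(\sigma\mathbf 1_{\{yf_\vartheta(x)<1\}}\big),\qquad H_I=\exp\Big(\frac{n-|I|}4\,U(\widehat\theta)-N(\sigma)\Big).$$
We have $U(\widehat\theta)=P(\chi\sigma)\in[0,1]$, so
$$\mathbb E_I[1/H_I]=e^{N(\sigma)}\Big(\frac{1+e^{-U(\widehat\theta)/4}}2\Big)^n\le\exp\Big(N(\sigma)-\frac n{10}P(\chi\sigma)\Big).$$
By (26), it remains to show that $\mathbb E[H_I\mid(Z_i)_{i\in I}]\le2$ for each fixed $I$. Put $l=n-|I|$ and $p=P\sigma/2$. If $p=0$, then $H_I\le1$; so assume $p>0$.

Given the sample, mark each $i\notin I$ independently with probability $\sigma(Z_i)/2$. Let $\mathcal M$ be the marked set and $\vartheta=\widehat\theta_{[n]\setminus\mathcal M}$. A core attaining $N(\sigma)$ contains no marked index with probability at least $e^{-N(\sigma)}$, because $1-u/2\ge e^{-u}$ on $[0,1]$. When this happens, $\vartheta=\widehat\theta$ and $Y_if_\vartheta(X_i)\ge1$ for all $i\in\mathcal M$. Hence, with all expectations now conditional on $(Z_i)_{i\in I}$,
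$$\mathbb E[H_I]\le\mathbb E\Big[e^{lU(\vartheta)/4}\prod_{i\in\mathcal M}\mathbf 1_{\{Y_if_\vartheta(X_i)\ge1\}}\Big].$$
Given $\mathcal M$ and the unmarked observations, $\vartheta$ is fixed and the marked observations are independent with law $\sigma P/(2p)$. The product then has conditional mean $(1-U(\vartheta)/(2p))^{|\mathcal M|}$. Since $0\le U(\vartheta)\le2p$,
$$\mathbb E[H_I]\le\mathbb E\exp\Big(\frac{U(\vartheta)}{2p}\Big(\frac{lp}2-|\mathcal M|\Big)\Big)\le1+\mathbb Ee^{lp/2-|\mathcal M|}.$$
The variable $|\mathcal M|$ is binomial with parameters $l$ and $p$. The last expectation is thus at most $\exp(lp/2-lp(1-1/e))\le1$. This proves (c). □

## B Lower bounds.

### B.1 Proof of Theorem 3.

Put $d=D-1$ and $\mathcal X=\{0\}\cup([d]\times\mathbb N)$. Let $S_D$ be spanned by the indicators of $\{0\}$ and of the cells $\{j\}\times\mathbb N$. Set
$$w=\min\Big(1,\max\Big(\frac a{4h_0},\frac d{16nh_0^2}\Big)\Big),\qquad b=\sqrt{\frac d{4nw}},\qquad b'=\max(b,2h_0).$$
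Then $b\le\max(1/2,2h_0)$, so $b'\le1$.

Fix a large integer $N$. Let $Q$ give mass $1-w$ to $0$ and spread mass $w$ uniformly on $[d]\times[N]$. Draw $\tau$ uniformly in $\{-1,1\}^d$. Given $\tau$, draw independent signs $s_{j,l}$ with means $\tau_jb/b'$. Define $P$ by $2\eta(j,l)-1=b's_{j,l}$ on $[d]\times[N]$ and $\eta=1$ elsewhere. Condition (1) holds.

Let $f_\tau\in S_D$ equal $1$ at $0$ and $\tau_j$ on cell $j$. If $b\ge2h_0$, then $f_\tau=f^*$ almost surely. If $b<2h_0$, then $w>d/(16nh_0^2)$, hence $w\le a/(4h_0)$ and $L(f_\tau)\le4h_0w\le a$. In both cases $a_D\le a$.

We may assume that $\check g$ takes values in $[-1,1]$. For a fresh pair $Z=(X,Y)$,
$$\mathbb E[L(\check g)]-a_D\ge\mathbb E\big[Y(f_\tau-\check g)(X)\big].$$
Average this over $\tau$ and the signs. With probability at least $1-(n+1)^2/N$, no nonzero input occurs twice among $X_1,\dots,X_n,X$. On that event, the law of $(\tau,Z_1,\dots,Z_n,Z)$ agrees with its law in a simpler model: given $\tau$, the pairs are independent and $\mathbb E[Y\mid X=(j,l)]=b\tau_j$. The average is therefore at least
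$$\frac{bw}d\sum_{j=1}^d\mathbb E[1-\tau_j\bar g_j]-\frac{4(n+1)^2}N .$$
Here the expectation refers to the simpler model, and $\bar g_j\in[-1,1]$ is the mean of $\check g$ on $\{j\}\times[N]$. We have dropped the nonnegative contribution of the point $0$.

In the simpler model, let $P_+$ and $P_-$ correspond to two values of $\tau$ differing only in coordinate $j$. Their Hellinger affinity is
$$1-\frac wd\big(1-\sqrt{1-b^2}\big)\ge1-\frac{wb^2}d=1-\frac1{4n}.$$
By the Cauchy–Schwarz inequality,
$$\int\min(dP_+^{\otimes n},dP_-^{\otimes n})\ge\frac12\Big(1-\frac1{4n}\Big)^{2n}\ge\frac14 .$$
Hence $\mathbb E[1-\tau_j\bar g_j]\ge1/4$. Letting $N\to\infty$, the supremum in the theorem is at least
$$\frac{bw}4=\frac18\min\left(\sqrt{\frac dn},\ \max\Big(\frac12\sqrt{\frac{ad}{h_0n}},\ \frac d{4h_0n}\Big)\right).$$
Since $d\ge D/2$, the theorem follows. □

### B.2 Proof of Proposition 4.

Let the longest arc between consecutive sample points have midpoint $x_0$, half-length $\delta$ and probability $G$. Put
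$$\check f(x)=1-M(\cos(x-x_0)-\cos\delta).$$
For every $M>0$, this function is at least $1$ at all sample points, so its empirical loss is zero. For $M$ large enough, it is at most $-1$ on the middle half of the arc. Then $L(\operatorname{clip}\check f)\ge G$.

The probabilities of the $n$ arcs are distributed as $(E_i/\sum_jE_j)_{i\le n}$, where the $E_i$ are independent standard exponential variables. This vector is independent of $\sum_jE_j$. Hence
$$\mathbb E[G]=\frac{\mathbb E[\max_iE_i]}n=\frac1n\sum_{k=1}^n\frac1k\ge\frac{\log n}n. \qquad\square$$
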